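# A SHARP THRESHOLD FOR ESCAPING MODEL SUPERINDUCTION IN NESTED GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Model superinduction is the selection of ever larger models as data accumulate, when no candidate is true. Fontana and Sansó established it for mixtures of $g$-priors and argued that it can be delayed but not escaped. We study how far it can be avoided by procedures that still recover the true model when there is one, in Gaussian regression with random design and bounded covariates. Our main result concerns nested models generated by a basis, and means with uniformly bounded partial sums. We require that true models be identified with the same uniform error exponent as under backward elimination. Let $\rho$ be the lower limit of the ratio of successive approximation errors of the mean. If $\rho<1/2$ and the largest candidate has negligible bias, every such procedure selects unboundedly large models along a subsequence of sample sizes. If $\rho>1/2$, some such procedure keeps the model size bounded, and one explicit rule does so for all such means with regularly decaying coefficients. We also show that, for bounded means, no consistent posterior on the candidate models avoids superinduction, whatever the priors. With finitely many covariates, however, a $g$-prior discrepancy term containing one additional random covariate preserves consistency and, at each misspecified mean, almost surely prevents both superinduction and the loss of shrinkage.

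*MSC2020 subject classifications:* Primary 62J05, 62F15; secondary 62C20, 62F05.

*Keywords and phrases:* Model selection, M-open, $g$-prior, superinduction, lower bound, error exponent.

## 1. Introduction

Suppose that $y_i=\mu(s_i)+\sigma\epsilon_i$, and that a linear model for $\mu$ is to be chosen from a list $\mathcal M$. The problem is $\mathcal M$-closed if some model on the list contains $\mu$, and $\mathcal M$-open otherwise. In the first case we want to find the true model. In the second, we may prefer a good approximation of moderate size to a sequence of ever larger ones. The analyst does not know which case holds, so one procedure has to serve both purposes.

Fontana and Sansó (2023) showed that common mixtures of the $g$-priors of Zellner (1986) do not serve the second. In the $\mathcal M$-open case the Bayes factor eventually accepts every covariate that improves the fit, which they call *model superinduction*, and the posterior shrinkage disappears. Since predictive oracles also prefer the larger model, they regard superinduction as inescapable and design priors that postpone it. They leave other priors and other losses for future work. Their argument covers procedures that agree with the oracle in the limit, and a procedure can recover true models without doing so.

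Two lines of earlier work bear on this gap. Coarsened posteriors (Miller and Dunson, 2019) and related robust criteria (Li et al., 2026) tolerate a fixed amount of misspecification. This limits the model size, but true effects below the tolerance are lost. In the other direction, Ing (2007), Liu and Yang (2011) and Ding, Tarokh and Yang (2018) use the data to tell the two cases apart, in order to lighten the penalty in the $\mathcal M$-open case. Under their sufficient conditions, the same diagnosis could trigger a heavier penalty instead, so some escape from superinduction is implicit in their work. What it costs, and when it is impossible, is not determined there. For example, the guarantee of Liu and Yang (2011) for true models needs coefficients of larger order than $n^{-1/4}$, although coefficients of order $\sqrt{\log n/n}$ are detectable.

We obtain three results. First, no choice of priors on the candidate models helps: if the posterior is consistent, it superinduces at every bounded mean. Limits of this kind are known for fixed priors (Berk, 1966) and, with rates, for local and non-local priors (Rossell and Rubio, 2018). Our statement allows arbitrary dependence on the sample size. For finitely many covariates, we then remove the obstruction with a single additional covariate.

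Second, and mainly, we locate the boundary for all procedures on an infinite nested list. Let $e_k$ be the $L^2$ error of the best approximation of $\mu$ by the first $k$ basis functions, and put
$$\rho(\mu)=\liminf_{k\to\infty}\frac{e_k}{e_{k-1}}.$$
Consider backward elimination with cut-off $\lambda_n$ for the squared $t$-statistic, under the growth conditions of Section 4. It errs with probability at most $\exp\{-(1-o(1))\lambda_n/2\}$ whenever the last true coefficient is at least $2\sigma\sqrt{\lambda_n/n}$, and no procedure can lower the constant 2. Suppose that we demand this guarantee with a constant $A\ge2$. For means with uniformly bounded partial sums, superinduction can be escaped if $A\rho(\mu)>1$. It cannot be escaped if $A\rho(\mu)<1$ and the largest candidate has negligible bias. One explicit rule attains the threshold at all means with regularly decaying coefficients. At the remaining means, our rule is tailored to the mean.

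Third, if only consistency is demanded, every procedure still superinduces at means that are approximated extremely well by infinitely many models. Under a mild smoothness condition, these are the only obstruction. This part adapts ideas of Cover (1973) and Dembo and Peres (1994).

Section 2 gives the definitions, and Section 3 treats priors. Section 4 proves the lower bounds, and Section 5 constructs the rule that matches them. Section 6 gives examples and Section 7 concludes. Technical lemmas are in the appendix.

## 2. Set-up and definitions

The design points $s_i$ are independent with law $\nu$, where $L^2(\nu)$ is separable and infinite-dimensional. The errors $\epsilon_i$ are independent $\mathcal N(0,1)$ variables, independent of the design, and $\sigma>0$ is unknown. We write $\mathbb P_{\mu,\sigma}$ for the law of the data, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $|\cdot|$ for the Euclidean norm. A function $f$ gives a vector $\mathbf f=(f(s_i))_{i\le n}$. For a finite-dimensional space $V$ of functions, $\mu_V$ is the $L^2(\nu)$ projection of $\mu$ on $V$, and $P_V$ is the projection of $\mathbb R^n$ on $\{\mathbf f:f\in V\}$.

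The covariates $K_1,K_2,\dots$ are bounded and linearly independent in $L^2(\nu)$. The list $\mathcal M$ consists of finite index sets $\gamma$, and is closed under finite unions and intersections. This includes all subsets, nested chains and rooted trees. Put $V_\gamma=\operatorname{span}\{K_j:j\in\gamma\}$ and $e_\gamma=\|\mu-\mu_{V_\gamma}\|$. An $\mathcal M$-closed mean $f$ lies in a smallest model, denoted $\gamma(f)$.

A procedure is *consistent* if it selects $\gamma(f)$ with probability tending to one, for every $\mathcal M$-closed $f$ and every $\sigma$. A posterior is consistent if its mass on $\gamma(f)$ tends to one in probability in the same cases. Neither definition involves $\mathcal M$-open means.

## 3. Priors

### 3.1. Arbitrary priors on the candidate models

Give the models any prior weights, and give each model any prior on its coefficients and on $\sigma$. These choices may depend on $n$ and on the design. We assume only that the posterior is well defined.

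**THEOREM 1.** *Let $\mu$ be bounded.*

1. *If the posterior is consistent, then $\mathbb P(\gamma\mid y)\to0$ in probability for every $\gamma$ with $e_\gamma>\inf_{\gamma'\in\mathcal M}e_{\gamma'}$.*
2. *Suppose that $\mathcal M$ is finite, with largest model $V$. Every consistent procedure that depends only on the design, $P_Vy$ and $|y|^2$ selects $\gamma(\mu_V)$ with probability tending to one.*

PROOF. For the first part, choose $\gamma'$ with $e_{\gamma'}<e_\gamma$. Set $V=V_{\gamma\cup\gamma'}$, $f=\mu_V$ and $v=\sigma^2+\|\mu-f\|^2$. Then $f\notin V_\gamma$, so $\gamma(f)\ne\gamma$. Both models lie in $V$, so their posterior odds depend only on the design, $P_Vy$ and $|y|^2$. By consistency, the odds of $\gamma$ to $\gamma(f)$ tend to zero under $\mathbb P_{f,\sqrt v}$. By Lemma 1, they also tend to zero under $\mathbb P_{\mu,\sigma}$.

For the second part, apply Lemma 1 to the event that the selected model differs from $\gamma(\mu_V)$. □

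The first part covers spike and slab priors and non-local priors. The second covers consistent Bayes decisions under any loss. Note that $\gamma(\mu_V)$ is the full model unless a coefficient of $\mu_V$ vanishes exactly.

### 3.2. A discrepancy $g$-prior

The obstruction in Theorem 1 is that the sufficient statistics cannot separate lack of fit from noise. One more linear statistic is enough to do so. Let $V$ be the span of all $m<\infty$ covariates. Take a bounded $Z\notin V$, which is never itself a candidate for selection, and put $W=V+\operatorname{span}\{Z\}$.

Fix a reference sample size $n_0>1$ and positive model weights $w_\gamma$. Let $\tau$ be uniform on $\{0,1\}$, let $\pi(\sigma^2)\propto\sigma^{-2}$, and set
$$y=\mathbf K_\gamma\beta_\gamma+\tau\eta+\sigma\epsilon,\qquad \beta_\gamma\sim\mathcal N\big(0,n\sigma^2(\mathbf K_\gamma^T\mathbf K_\gamma)^{-1}\big),\qquad \eta\sim\mathcal N\Big(0,\frac n{n_0}\sigma^2P_W\Big),$$
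with independent components. Here $\eta$ is a discrepancy in the sense of Kennedy and O'Hagan (2001). The two prior scales resemble those of George and McCulloch (1993).

**THEOREM 2.** *If $\mu$ is $\mathcal M$-closed, then $\mathbb P(\gamma(\mu),\tau=0\mid y)=1-O_P(n^{-1/2})$. If instead $\langle Z,\mu-\mu_V\rangle\ne0$, then the posterior model probabilities converge in probability to positive limits proportional to*
$$w_\gamma(1+n_0)^{-|\gamma|/2}\exp\Big\{-\frac{n_0^2}{1+n_0}\,\frac{e_\gamma^2}{2v}\Big\},\qquad v=\sigma^2+\|\mu-\mu_W\|^2.$$
*In that case $\mathbb E(\beta_\gamma\mid y,\gamma)$ is the least squares estimate times a factor tending to $n_0/(1+n_0)$.*

PROOF. The design has full rank on $W$ with probability tending to one. Put $a=1+\tau n/n_0$ and $R=|(I-P_W)y|^2$, so that $R/n\to v$. Up to a common factor, the marginal likelihood of $(\gamma,\tau)$ is
$$(a+n)^{-|\gamma|/2}a^{-(m+1-|\gamma|)/2}\Big(1+\frac{\Delta}{R}\Big)^{-n/2},\qquad \Delta=\frac{|(P_W-P_{V_\gamma})y|^2}{a}+\frac{|P_{V_\gamma}y|^2}{a+n}.$$
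If $\tau=0$ and $\mu_W\notin V_\gamma$, then $\Delta/n$ has a positive limit and this expression is exponentially small. If $\tau=0$ and $\mu\in V_\gamma$, then $\Delta=O_P(1)$ and it has exact order $n^{-|\gamma|/2}$ in probability. If $\tau=1$, then
$$\frac{a+n}{a}\to1+n_0,\qquad \Delta\to n_0\|\mu_W\|^2-\frac{n_0^2}{1+n_0}\big(\|\mu\|^2-e_\gamma^2\big),$$
and it has exact order $n^{-(m+1)/2}$. The condition $\langle Z,\mu-\mu_V\rangle\ne0$ says that $\mu_W\notin V$. Comparing the three cases proves the claims about model probabilities. Finally, given $(\gamma,\tau)$, the posterior mean of $\beta_\gamma$ is $n/(a+n)$ times the least squares estimate. □

As in the specification test of Bierens (1990), $Z$ can be drawn at random. Take functions $|\phi_l|\le1$ with dense span, and independent $\zeta_l$ uniform on $[-1,1]$. Then $Z=\sum_l2^{-l}\zeta_l\phi_l$ satisfies $\langle Z,h\rangle\neq0$ almost surely, for each fixed $h\ne0$. The second conclusion of Theorem 2 therefore holds, for each $\mu\notin V$, for almost every $Z$. The posterior limits its effective sample size to $n_0$ under misspecification, and remains consistent otherwise.

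## 4. Two lower bounds

From now on the models are $V_k=\operatorname{span}\{K_1,\dots,K_k\}$, $k\ge0$, and their union is dense in $L^2(\nu)$. Gram–Schmidt orthogonalization leaves these models unchanged, so we take the $K_j$ to be an orthonormal basis. Write
$$\theta_j=\langle\mu,K_j\rangle,\qquad r_k=\mu-\mu_{V_k},\qquad e_k^2=\|r_k\|^2=\sum_{j>k}\theta_j^2.$$
Let $p(f)$ be the order of an $\mathcal M$-closed mean $f$, and let $\hat p_n$ be the selected order.

A procedure *escapes at $\mu$* if $\hat p_n=O_P(1)$ under $\mathbb P_{\mu,\sigma}$ for every $\sigma$. It *superinduces at $\mu$* if, for every $\sigma$, $\hat p_n\to\infty$ in probability along a subsequence of sample sizes.

Let $\mathcal F$ be the set of $\mathcal M$-open means with $\sup_{k\ge0}\|r_k\|_\infty<\infty$. This bound holds whenever $\sum_j|\theta_j|\|K_j\|_\infty<\infty$. It also holds for all bounded functions in the Haar basis, and for all functions of bounded variation in the trigonometric basis.

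### 4.1. Reliable procedures

Fontana and Sansó (2023) calibrate their priors by the false positive rate and the power. We hold a procedure to the same two standards. Let $\lambda_n>0$ be a cut-off, $k_n$ the largest order that must be identified, and $d_n$ the number of covariates that the rule of Section 5 will examine. Put $L_n=\max_{j\le d_n}\|K_j\|_\infty\ge1$.

**ASSUMPTIONS 1.** The following hold, the inequalities for all large $n$.

A1. $k_n\to\infty$, $\;2k_n\le d_n$ and $d_nL_n\le n^{1/8}$.

A2. $\log d_n=o(\lambda_n)$, $\;\lambda_n\le n^{1/4}$ and $\lambda_{n+1}/\lambda_n\to1$.

For the addition of one covariate, BIC corresponds to $\lambda_n\sim\log n$, and the priors of Fontana and Sansó (2023) to $\lambda_n\sim2\log^2n$.

For $A>0$, let $\mathcal I_n(A)$ consist of the pairs $(f,\sigma)$ such that $f=0$, or
$$1\le p(f)\le k_n\quad\text{and}\quad|\langle f,K_{p(f)}\rangle|\ge A\sigma\sqrt{\lambda_n/n}.$$
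Call a procedure *$A$-reliable* if
$$\sup_{(f,\sigma)\in\mathcal I_n(A)}\mathbb P_{f,\sigma}\big(\hat p_n\ne p(f)\big)\le\exp\{-(1-o(1))\lambda_n/2\}.$$
Reliable procedures are consistent. They may use the data in any way, and are not restricted to $d_n$ covariates.

We measure coefficients in units of the cut-off, by setting $x_j=\sqrt{n/\lambda_n}\,|\theta_j|/\sigma$. Both sides of the threshold come from one identity. For $0\le b<1$,
$$\min_{x\ge0}\Big\{(A-x)_+^2+\frac{b^2}{1-b^2}\,x^2\Big\}=A^2b^2,\qquad\text{attained at }x=A(1-b^2).\tag{1}$$
With $x=x_k$ and $b=e_k/e_{k-1}$, the expression in braces is the squared distance, in these units, from $\mu$ to the means of order $k$ that must be identified. As $n$ grows, $x_k$ passes through the minimizer.

**THEOREM 3** (Lower bound). *Let Assumptions 1 hold.*

1. *No procedure is $A$-reliable for $A<2$.*
2. *Let $A\ge2$, and let $\mu\in\mathcal F$ satisfy $\rho(\mu)<1/A$ and $ne_{k_n}^2=o(\lambda_n)$. Then every $A$-reliable procedure superinduces at $\mu$.*

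PROOF. For the first part, let $g_n=(A/2)\sigma\sqrt{\lambda_n/n}\,K_1$. Both $(0,\sigma)$ and $(2g_n,\sigma)$ belong to $\mathcal I_n(A)$. Since $A^2/4<1$, Lemma 2 shows that, under $\mathbb P_{g_n,\sigma}$, each of the events $\hat p_n=0$ and $\hat p_n=1$ has probability tending to one. This is impossible.

For the second part, fix $\sigma$, write $\rho=\rho(\mu)$, and let $k\to\infty$ along a sequence on which $e_k/e_{k-1}\to\rho$. Since $e_{k-1}^2=\theta_k^2+e_k^2$, we have $\theta_k\ne0$ eventually, and $e_k^2/\theta_k^2\to\rho^2/(1-\rho^2)$.

Let $n=n(k)$ be the first sample size at which $x_k\ge A(1-\rho^2)$. As $\theta_k\to0$, we have $n(k)\to\infty$, and A2 gives $x_k\to A(1-\rho^2)$. Moreover $k\le k_n$ eventually, because $k>k_n$ would imply $x_k^2\le ne_{k_n}^2/(\sigma^2\lambda_n)\to0$. Define
$$f_n=\sum_{j<k}\theta_jK_j+\operatorname{sign}(\theta_k)\,A\sigma\sqrt{\lambda_n/n}\,K_k.$$
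Then $(f_n,\sigma)\in\mathcal I_n(A)$ and $p(f_n)=k$. Also $\|\mu-f_n\|_\infty\le\|r_k\|_\infty+A\sigma L_n\sqrt{\lambda_n/n}$ is bounded, and
$$\frac{n\|\mu-f_n\|^2}{\sigma^2\lambda_n}=(A-x_k)^2+x_k^2\,\frac{e_k^2}{\theta_k^2}\longrightarrow A^2\rho^2<1.$$
Lemma 2, applied to the event $\hat p_n\ne k$, gives $\mathbb P_{\mu,\sigma}(\hat p_{n(k)}=k)\to1$. □

The condition $ne_{k_n}^2=o(\lambda_n)$ says that the largest candidate has negligible bias. It holds if $e_k$ decays geometrically and $k_n/\log n\to\infty$. It also holds if $e_k$ decays faster than every power and $k_n$ grows like a power of $n$.

### 4.2. Consistent procedures

Giving up all uniformity does not remove superinduction entirely. The exceptional means are analogues of the Liouville numbers.

**THEOREM 4.** *For every consistent procedure there is a positive sequence $\psi$ such that the procedure superinduces at every $\mathcal M$-open $\mu\in L^2(\nu)$ with $e_k<\psi(k)$ for infinitely many $k$.*

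PROOF. The set $C_k=\{(f,\sigma):f\in V_k,\ \|f\|\le k,\ 1/k\le\sigma\le k\}$ is compact. For each of its points, consistency gives an $n\ge k$ with $\mathbb P_{f,\sigma}(\hat p_n=p(f))>1-1/k$. For fixed $n$, the law of the sample is continuous in total variation on $L^2(\nu)\times(0,\infty)$, by Pinsker's inequality. Hence
$$\big\{(\mu,\sigma'):\|\mu-f\|<1/k,\ \ \mathbb P_{\mu,\sigma'}(\hat p_n=p(f))>1-1/k\big\}$$
is an open neighborhood of $(f,\sigma)$. By compactness, the union of these sets contains the $\psi(k)$-neighborhood of $C_k$, for some $\psi(k)>0$.

Let $\mu$ be as in the statement, and fix $\sigma$. For all large $k$ we have $(\mu_{V_k},\sigma)\in C_k$. So for infinitely many $k$ there are $f_k\in V_k$ and $n\ge k$ with $\|\mu-f_k\|<1/k$ and $\mathbb P_{\mu,\sigma}(\hat p_n=p(f_k))>1-1/k$. Since $e_{p(f_k)}<1/k$ and every $e_j$ is positive, $p(f_k)\to\infty$. □

Such means exist in $\mathcal F$ for every $\psi$: take nonzero coefficients that decrease fast enough.

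## 5. A new selection rule

Let $u_1,\dots,u_{d_n}$ be the Gram–Schmidt orthonormalization of $\mathbf K_1,\dots,\mathbf K_{d_n}$ in $\mathbb R^n$. If these vectors are dependent, the rule returns 0. Define the sequential $t$-statistics
$$t_j=u_j^Ty/\hat\sigma,\qquad\hat\sigma^2=|(I-P_{V_{d_n}})y|^2/(n-d_n).$$
The rule may also use an additional bounded function $Z$, with default $Z=0$. Let $u_k^Z$ be the unit vector along $(I-P_{V_k})\mathbf Z$, or zero if that vector vanishes, and put $t_k^Z=(u_k^Z)^Ty/\hat\sigma$. Fix $A\ge2$ and $n_0>1$.

*Step 1.* Run backward elimination. That is, let $\bar p_n$ be the largest $j\le k_n$ with $t_j^2>\lambda_n$, or 0 if there is none.

*Step 2.* At $k=\bar p_n$, compute
$$U_k=\max\Big\{\sum_{j=k+1}^{d_n}(t_j^2-8\log d_n)_+,\ (t_k^Z)^2\Big\},\qquad Q_k=\big(A\sqrt{\lambda_n}-|t_k|\big)_+^2+U_k,$$
with $Q_0=U_0$.

*Step 3.* If $Q_{\bar p_n}\le\lambda_n$, return $\hat p_n=\bar p_n$. Otherwise return a maximizer $\tilde p_n$ of
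$$\frac{n_0}{n}\sum_{j\le k}t_j^2-k\log n_0,\qquad0\le k\le k_n.$$

The last criterion is BIC at effective sample size $n_0$, in the spirit of Miller and Dunson (2019). The statistic $Q_k$ adds two signs of misspecification: a last coefficient that is barely significant, and later coefficients that are nearly significant. Their sum is what reproduces the distance in (1).

**THEOREM 5** (Escape). *Let Assumptions 1 hold.*

1. *The rule is $A$-reliable, for every $Z$.*
2. *Let $\mu\in\mathcal F$ satisfy $\rho(\mu)>1/A$. Suppose either that $\mu$ is regular, as defined below, or that $Z=\mu$. Then the rule escapes at $\mu$. With probability tending to one, $\hat p_n$ is a minimizer of $n_0e_k^2/\sigma^2+k\log n_0$ over $k\ge0$.*

To define regularity, put
$$\rho_D(\mu)^2=\liminf_{k\to\infty,\ \theta_k\ne0}\ \frac{\theta_{k+1}^2+\dots+\theta_{k+D}^2}{\theta_k^2+\dots+\theta_{k+D}^2}.$$
Then $\rho_D(\mu)$ is nondecreasing in $D$ and at most $\rho(\mu)$. We call $\mu$ *regular* if $\rho_D(\mu)\to\rho(\mu)$. Two sufficient conditions are easy to check.

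- Suppose that $|\theta_{j+1}/\theta_j|\to\kappa\in[0,1]$. Then $\rho_D^2=1-(1+\kappa^2+\dots+\kappa^{2D})^{-1}\to\kappa^2$, and $\rho=\kappa$. This covers polynomial and geometric decay.
- Suppose that $e_{k+D}\le e_k/2$ for some $D$ and all large $k$. Then $\rho_{mD}^2\ge(1-4^{-m})\rho^2$ for every $m$.

PROOF OF THEOREM 5.1. Fix $(f,\sigma)\in\mathcal I_n(A)$ and let $k=p(f)$. All bounds below are uniform in this pair. Put $\xi_0=0$, $\xi_j=u_j^T\epsilon$ and $\xi^Z=(u_k^Z)^T\epsilon$. Given a design of full rank, the $\xi_j$ with $j\geq1$ are independent standard normals. The variable $\xi^Z$ is standard normal or zero, and is independent of $\xi_k$.

Let $\delta=n^{-1/16}$. We work on the event of Lemma 3, intersected with $|\hat\sigma/\sigma-1|\le\delta$. By that lemma and the $\chi^2$ tail bound, the complement has probability $o(e^{-\lambda_n})$. On this event,
$$|t_j|\le\frac{|\xi_j|}{1-\delta}\ \ (j>k),\qquad|t_k^Z|\le\frac{|\xi^Z|}{1-\delta},\qquad|t_k|\ge(1-2\delta)A\sqrt{\lambda_n}-|\xi_k|\ \ (k\ge1).\tag{2}$$
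Define
$$\Xi=\xi_k^2+\max\Big\{\sum_{j=k+1}^{d_n}(\xi_j^2-4\log d_n)_+,\ (\xi^Z)^2\Big\}.$$
Once $(1-\delta)^2\ge1/2$, the bounds (2) and the triangle inequality in $\mathbb R^2$ give
$$\sqrt{Q_k}\le2\delta A\sqrt{\lambda_n}+\sqrt\Xi/(1-\delta).\tag{3}$$

The rule can err only if $t_j^2>\lambda_n$ for some $j>k$, or $k\ge1$ and $t_k^2\le\lambda_n$, or $Q_k>\lambda_n$. Each of these implies $\Xi\ge(1-o(1))\lambda_n$. For the first we use (2) and $\log d_n=o(\lambda_n)$, for the second (2) and $A\ge2$, and for the third (3).

For $1/4\le z<1/2$, put $c_z=\mathbb Ee^{z\xi_1^2}=(1-2z)^{-1/2}$. Conditionally on the design,
$$\mathbb Ee^{z\Xi}\le c_z\big\{(1+c_zd_n^{-4z})^{d_n}+c_z\big\}\le c_z(e^{c_z}+c_z).$$
By Markov's inequality, the error probability is at most $\exp\{-(z-o(1))\lambda_n\}$. Since $z$ can be taken arbitrarily close to $1/2$, the rule is $A$-reliable. □

The same argument shows that Step 1 alone is 2-reliable. With $A=2$, Steps 2 and 3 therefore cost nothing in reliability.

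PROOF OF THEOREM 5.2. All inequalities between random quantities below hold with probability tending to one.

We begin with $\tilde p_n$. By Lemma 4,
$$\frac1n\sum_jt_j^2\le\frac{|y|^2}{n\hat\sigma^2}\longrightarrow1+\frac{\|\mu\|^2}{\sigma^2}.$$
Comparison with $k=0$ shows that $\tilde p_n$ is bounded by a constant. The same lemma gives $t_j^2/n\to\theta_j^2/\sigma^2$ for each fixed $j$. Hence $\tilde p_n$ minimizes $n_0e_k^2/\sigma^2+k\log n_0$.

It remains to show that $Q_k>\lambda_n$ at $k=\bar p_n$. Infinitely many $\theta_j$ are nonzero, so $\bar p_n\to\infty$ in probability. Since $t_k^2>\lambda_n$, the uniform bound in Lemma 4.1 gives $x_k\ge1/2$. In particular $\theta_k\ne0$, and
$$t_k^2=(1+o_P(1))\lambda_nx_k^2.\tag{4}$$
Choose $1/A<b<b'<\rho(\mu)$, and put $\omega=b'^2/(1-b'^2)$. We claim that
$$U_k\ge(1-o_P(1))\,\omega\lambda_nx_k^2.\tag{5}$$

If $\mu$ is regular, fix $D$ with $\rho_D(\mu)>b'$. Then $k+D\le d_n$ and $\sum_{j=k+1}^{k+D}x_j^2\ge\omega x_k^2\ge\omega/4$. Because this sum is bounded below, Lemma 4.1 gives
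$$\sum_{j=k+1}^{k+D}t_j^2\ge(1-o_P(1))\,\lambda_n\sum_{j=k+1}^{k+D}x_j^2.$$
Subtracting $8D\log d_n=o(\lambda_n)$ proves (5).

If $Z=\mu$, we use $e_k^2\ge\omega\theta_k^2$. It gives $ne_k^2/\sigma^2\ge\omega\lambda_nx_k^2\ge\omega\lambda_n/4$, and (5) follows from Lemma 4.2.

By (4) and (5), $U_k\ge t_k^2\,b^2/(1-b^2)$. Identity (1), with $x=|t_k|/\sqrt{\lambda_n}$, now gives $Q_k\ge A^2b^2\lambda_n>\lambda_n$. □

The choice $Z=\mu$ is not available in practice. Its purpose is to show that the threshold in Theorem 3 cannot be raised at any mean in $\mathcal F$. The default rule needs no knowledge of $\mu$, and handles all regular means above the threshold at once.

Letting $k_n$ grow slowly gives a converse to Theorem 4. This is the device used by Cover (1973) to test whether a mean is rational.

**THEOREM 6.** *For every positive sequence $\psi$, there is a consistent procedure that escapes at every $\mu\in\mathcal F$ such that $e_k\ge\psi(k)$ for all large $k$ and $e_k=O(k^{-\alpha})$ for some $\alpha>0$.*

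PROOF. Put $J(k)=k+\lceil\exp\{2/\psi(k)\}\rceil$. For such a $\mu$ and all large $k$, we have $e_{J(k)}\le1/\log J(k)\le\psi(k)/2$. Hence some $j\in(k,J(k)]$ has $\theta_j^2\ge\psi(k)^2/(2J(k))$.

Take $\lambda_n=\log^2n$, and any $d_n\to\infty$ with $d_nL_n\le n^{1/8}$ for large $n$. Let $k_n\to\infty$ so slowly that, for large $n$,
$$\max\{2k_n,J(k_n)\}\le d_n,\qquad\frac{\psi(k_n)^2}{2J(k_n)}\ge n^{-1/2}.$$
These choices do not depend on $\mu$, and the rule with $A=2$ and $Z=0$ is consistent by Theorem 5.1. Under $\mu$, we have $\max_{k_n<j\le d_n}x_j\to\infty$. Lemma 4.1 then gives $\min_{k\le k_n}U_k/\lambda_n\to\infty$ in probability. So the rule returns $\tilde p_n$ with probability tending to one. The first step in the proof of Theorem 5.2, which uses only $\mu\in\mathcal F$, shows that $\tilde p_n$ is bounded. □

## 6. Examples

Consider polynomial regression on $[-1,1]$ with the arcsine design. The basis is $K_1=1$ and $K_{j+1}=\sqrt2\,T_j$, where the $T_j$ are the Chebyshev polynomials. Take the cut-off $\lambda_n=2\log^2n$, with $d_n=\lfloor n^{1/9}\rfloor$, $k_n=\lfloor d_n/2\rfloor$ and $A=2$. The conclusions below also hold for the BIC cut-off $\lambda_n=\log n$, with $d_n=\lfloor\log^2n\rfloor$. All the means below have absolutely summable coefficients, so they belong to $\mathcal F$.

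### 6.1. A pole near the interval

For $a>1$ and $\kappa=a-\sqrt{a^2-1}$,
$$\mu(s)=\frac1{a-s}=\frac1{\sqrt{a^2-1}}\Big(1+2\sum_{j\ge1}\kappa^jT_j(s)\Big).$$
This mean is regular, with $\rho(\mu)=\kappa$, and $\kappa=1/2$ exactly when $a=5/4$. For $1<a<5/4$, the default rule selects a polynomial of bounded degree. For $a>5/4$, every 2-reliable procedure superinduces. Thus the transition occurs inside a family of analytic functions, and it is the smoother ones that cannot be escaped.

### 6.2. A kink and an entire function

For $\mu(s)=|s|$, the coefficient of $T_{2j}$ is $4(-1)^{j+1}/\{\pi(4j^2-1)\}$ for $j\ge1$, and the odd coefficients vanish. Hence $\rho_{2D}^2=D/(D+1)$, the mean is regular with $\rho=1$, and the default rule escapes.

For $\mu(s)=\exp(s)$, the ratio of successive coefficients tends to zero. Hence $\rho=0$, and every $A$-reliable procedure superinduces, however large $A$ is.

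## 7. Discussion

Fontana and Sansó (2023) were right that better priors on the candidate models can only postpone superinduction. Procedures that also examine lack of fit can stop it. With finitely many covariates, one additional covariate suffices. With infinitely many, the obstacle is that an $\mathcal M$-open mean can repeatedly resemble a true model that the procedure is obliged to report. Under the conditions of Theorems 3 and 5, at the best attainable reliability, the dividing line is whether single covariates keep cutting the approximation error by more than half.

These results do not conflict with their theorem on oracles. A bounded model has a positive excess squared error, which a predictive oracle will not accept. In Theorem 5 the limiting value of $e_{\hat p_n}^2$ is at most $\min_k\{e_k^2+\sigma^2k\log n_0/n_0\}$, which can be made small by the choice of $n_0$. A true model whose last coefficient is still too weak to be identified may also be replaced by this approximation.

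Our statements are asymptotic and use Gaussian errors. They control the size of the selected model, while the rule still computes $d_n$ statistics. We have not settled the boundary case $A\rho(\mu)=1$, or the corresponding threshold for the tree-structured lists used in multi-resolution spatial models.

## APPENDIX

**LEMMA 1.** *Let $V$ be spanned by finitely many covariates, and let $\mu$ be bounded. Put $f=\mu_V$ and $v=\sigma^2+\|\mu-f\|^2$. If the events $E_n$ depend only on the design, $P_Vy$ and $|y|^2$, then $\mathbb P_{f,\sqrt v}(E_n)\to0$ implies $\mathbb P_{\mu,\sigma}(E_n)\to0$.*

PROOF. Let $d=\dim V$ and $R=|y|^2-|P_Vy|^2$. Let $H_B$ be the event that the design has rank $d$ on $V$, $|P_Vy-\mathbf f|\le B$ and $|R-nv|\le B\sqrt n$.

Under $\mathbb P_{\mu,\sigma}$, the variables $y_i-f(s_i)$ are independent and identically distributed, and are orthogonal to the covariates in $V$. They have second moment $v$ and a finite fourth moment. Hence $|P_V(y-\mathbf f)|=O_P(1)$ and
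$$R=|y-\mathbf f|^2-|P_V(y-\mathbf f)|^2=nv+O_P(\sqrt n).$$
It follows that $\limsup_n\mathbb P_{\mu,\sigma}(H_B^c)\to0$ as $B\to\infty$.

Given a design of rank $d$, the statistics $P_Vy$ and $R$ are independent under both laws. Under $\mathbb P_{\mu,\sigma}$, the density of $P_Vy$ is at most $(2\pi\sigma^2)^{-d/2}$. The density of $R$ is $O(n^{-1/2})$, because $R/\sigma^2$ is a central $\chi^2_{n-d-1}$ variable plus an independent term. Under $\mathbb P_{f,\sqrt v}$ and on $H_B$, the density of $P_Vy$ is at least $(2\pi v)^{-d/2}\exp\{-B^2/(2v)\}$. The density of $R\sim v\chi^2_{n-d}$ is at least $c_Bn^{-1/2}$ there, by Stirling's formula.

The design has the same law in both cases. So $\mathbb P_{\mu,\sigma}(E_n\cap H_B)\le C_B\,\mathbb P_{f,\sqrt v}(E_n)$ for large $n$. Let $n\to\infty$, and then $B\to\infty$. □

The next lemma is the classical change of measure behind Stein's lemma. See Chambaz (2006) for its use in order estimation.

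**LEMMA 2.** *Let $n\to\infty$ along any sequence, with $\lambda_n\to\infty$. Suppose that $\|g_n-f_n\|_\infty$ is bounded and $n\|g_n-f_n\|^2/(\sigma^2\lambda_n)\to c<1$. If $\mathbb P_{f_n,\sigma}(E_n)\le\exp\{-(1-o(1))\lambda_n/2\}$, then $\mathbb P_{g_n,\sigma}(E_n)\to0$.*

PROOF. The variable $\Lambda=|\mathbf g_n-\mathbf f_n|^2/\sigma^2$ has mean $(c+o(1))\lambda_n$ and variance $O(\lambda_n)$. Under $\mathbb P_{g_n,\sigma}$, given the design, the log likelihood ratio $\ell$ of $g_n$ to $f_n$ is $\mathcal N(\Lambda/2,\Lambda)$. Thus $\ell/\lambda_n\to c/2$ in probability. For $c<c'<1$,
$$\mathbb P_{g_n,\sigma}(E_n)\le e^{c'\lambda_n/2}\,\mathbb P_{f_n,\sigma}(E_n)+\mathbb P_{g_n,\sigma}(\ell>c'\lambda_n/2)\to0.\qquad□$$

**LEMMA 3.** *Let Assumptions 1 hold, let $\delta=n^{-1/16}$, and let $G=(\mathbf K_j^T\mathbf K_l/n)_{j,l\le d_n}$. For large $n$, the event $\|G-I\|_{\rm op}\le\delta$ fails with probability at most $2d_n^2\exp(-n^{3/8}/2)$. On this event, for every $j\le d_n$,*
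$$u_j=\frac{\mathbf K_j-\sum_{l<j}\alpha_{lj}\mathbf K_l}{\sqrt n\,c_j},\qquad u_j^T\mathbf K_j=\sqrt n\,c_j,\qquad|c_j-1|\le\delta,\qquad\sum_{l<j}\alpha_{lj}^2\le4\delta^2.$$

PROOF. By Hoeffding's inequality, an entry of $G-I$ exceeds $\delta/d_n$ in absolute value with probability at most $2\exp\{-n\delta^2/(2d_n^2L_n^4)\}$. Since $d_n^2L_n^4\le n^{1/2}$, a union bound gives the first claim.

Let $G_j$ be the leading $j\times j$ block of $G$. Then $c_j^2$ is the minimum of $w^TG_jw$ over vectors with $w_j=1$, so it lies in $[1-\delta,1+\delta]$. Finally, $(\alpha_{lj})_{l<j}=G_{j-1}^{-1}(G_{lj})_{l<j}$ has norm at most $\delta/(1-\delta)\le2\delta$. □

**LEMMA 4.** *Let Assumptions 1 hold, and let $\mu\in\mathcal F$. Under $\mathbb P_{\mu,\sigma}$:*

1. *$\hat\sigma\to\sigma$ and $\displaystyle\max_{j\le d_n}\frac{\big||t_j|/\sqrt{\lambda_n}-x_j\big|}{1+x_j}\to0$ in probability.*
2. *If $Z=\mu$ and $c>0$, then $|t_k^Z|\ge(1-o_P(1))\sqrt n\,e_k/\sigma$, uniformly over $k\le k_n$ with $ne_k^2\ge c\lambda_n$.*

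PROOF. Let $M=\sup_k\|r_k\|_\infty$. We work on the event of Lemma 3. Since $|(I-P_{V_{d_n}})\boldsymbol\mu|^2\le|\mathbf r_{d_n}|^2=o_P(n)$ and $d_n=o(n)$, we have $\hat\sigma\to\sigma$.

For $l\le j\le d_n$, put $B_{lj}=\mathbf K_l^T\mathbf r_j/\sqrt n$. The summands $K_l(s_i)r_j(s_i)$ have mean zero and are bounded by $L_nM$. Their variance is at most $\min\{M^2,L_n^2e_j^2\}$. For fixed $z>0$, Bernstein's inequality and $L_n\sqrt{\lambda_n/n}\to0$ give
$$\mathbb P\big(|B_{lj}|>z\sqrt{\lambda_n}\big)\le2\exp\{-z^2\lambda_n/(3M^2)\}$$
for large $n$. As $\log d_n=o(\lambda_n)$, it follows that $\max|B_{lj}|=o_P(\sqrt{\lambda_n})$. The Gaussian tail bound shows likewise that $\max_j|u_j^T\epsilon|$ and $\max_k|(u_k^Z)^T\epsilon|$ are $o_P(\sqrt{\lambda_n})$.

By Lemma 3,
$$u_j^Ty=\sqrt n\,c_j\theta_j+c_j^{-1}\Big(B_{jj}-\sum_{l<j}\alpha_{lj}B_{lj}\Big)+\sigma u_j^T\epsilon.$$
Here $\sum_l|\alpha_{lj}|\le2\delta\sqrt{d_n}\le2$. The last two terms are therefore $o_P(\sqrt{\lambda_n})$ uniformly in $j$, which proves the first part.

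If $Z=\mu$, then $(u_k^Z)^Ty=|(I-P_{V_k})\boldsymbol\mu|+\sigma(u_k^Z)^T\epsilon$, and
$$|(I-P_{V_k})\boldsymbol\mu|^2=|\mathbf r_k|^2-|P_{V_k}\mathbf r_k|^2\ge|\mathbf r_k|^2-2\sum_{l\le k}B_{lk}^2.$$
For $0<z<1$, Chernoff's bound for variables in $[0,M^2]$ gives
$$\mathbb P\big(|\mathbf r_k|^2<(1-z)ne_k^2\big)\le\exp\{-z^2ne_k^2/(2M^2)\}.$$
The sum of these bounds over $k\le k_n$ with $ne_k^2\ge c\lambda_n$ tends to zero. Moreover,
$$\mathbb E\sum_{k\le k_n}\sum_{l\le k}\frac{B_{lk}^2}{ne_k^2}\le\frac{d_n^2L_n^2}{n}\to0.$$
Hence $|(I-P_{V_k})\boldsymbol\mu|\ge(1-o_P(1))\sqrt n\,e_k$, uniformly over these $k$. The noise term is $o_P(\sqrt{\lambda_n})$, and so is uniformly negligible relative to $\sqrt n\,e_k$. Dividing by $\hat\sigma$ proves the second part. □
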